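# When Centralization Does Not Help: The Exact Minimax Revenue Share of Multi-product Pricing under Diagonal Dominance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm prices $N$ products for $T$ periods without knowing their demand. Under two-sided diagonal dominance with parameter $\mu$, the Nash equilibrium of product-level pricing is known to earn at least a share $4(1-\mu)/(2-\mu)^2$ of the full-information optimum. We determine what the best policy can guarantee. Prices lie in a box, demand is bounded and affine or jointly concave, shocks are Gaussian, $\mu$ is known, and $N,T\to\infty$. Up to an additive $o(NT)$, the largest share that a centralized policy can guarantee is $1$ if $T/N\to\infty$, and otherwise it is exactly

$$V(\mu)=\frac{2\sqrt{1-\mu^2}}{1+\sqrt{1-\mu^2}}.$$

The share $V(\mu)$ is attained by a policy in which each product sees only its own sales, and no such policy guarantees more at any horizon. Pooling data and coordinating prices therefore have no worst-case value when $T=O(N)$. For affine demand we also find the exact share under joint spectral bounds on interaction strength and asymmetry. These impossibility results use affine markets in which expected demand can be negative. If demand must be nonnegative at all feasible prices, we prove that the value is still $V(\mu)$ when $\mu\le 1/2$ and $T=N^{o(1)}$.

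**Keywords:** Decentralized Pricing, Price of Anarchy, Demand Learning, Minimax Share, Asymmetric Cross-Price Effects

## 1. Introduction

A firm with a large catalog often assigns each price to a separate manager or algorithm. Chen, Jiang and Jasin (2026) measure the cost of this practice. Suppose that the cross-price effects in each row and column of the demand Jacobian sum, in absolute value, to at most $\mu$ times the own-price effect. They show that the Nash equilibrium then earns at least $4(1-\mu)/(2-\mu)^2$ of the optimal revenue, and that this bound is tight.

Their benchmark is a planner who knows the demand system. Yet a main reason they give for decentralizing is that the demand system is hard to learn. The loss they measure may thus have two sources.

**1. Organization.** Product managers may have the wrong objective, and they do not share data. The firm can change both.

**2. Information.** A central planner must also learn from sales, often with far more products than pricing periods. No reorganization removes this constraint.

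A firm that is deciding whether to centralize needs to separate the two. We therefore ask:

> *How much more revenue can a centralized firm guarantee than a well-designed decentralized one, when both must learn demand?*

### 1.1. Our Main Results and Contributions

We study bounded affine or jointly concave demand on a price box, with Gaussian shocks and a known dominance parameter $\mu$. All shares are worst-case guarantees as $N,T\to\infty$.

**A better decentralized scheme.** We let each product aim at an own-price elasticity of $1/\sqrt{1-\mu^2}$, where revenue maximization would aim at $1$. Every equilibrium of the resulting game earns the share $V(\mu)$ (Theorem 1). A rule that uses only the product's own sales earns the same share, with an error of $O(T^{-1/4})$ per product and period (Theorem 2). This error does not depend on $N$, and demand may change over time.

| $\mu$ | 0.5 | 0.8 | 0.9 | 0.99 |
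|---|---|---|---|---|
| $4(1-\mu)/(2-\mu)^2$ | 0.889 | 0.556 | 0.331 | 0.039 |
| $V(\mu)$ | 0.928 | 0.750 | 0.607 | 0.247 |

As $\mu\to1$, the guarantee improves from order $1-\mu$ to order $\sqrt{1-\mu}$.

**Optimality among all policies.** Our main result, Theorem 3, gives the best possible share at every horizon.

| | $\liminf T/N<\infty$ | $T/N\to\infty$ |
|---|---|---|
| Each product sees its own sales | $V(\mu)$ | $V(\mu)$ |
| A planner sees all sales | $V(\mu)$ | $1$ |

The gap between the Nash guarantee and $V(\mu)$ is thus due to the managers' objective. When $T=O(N)$, the remaining loss cannot be avoided by any policy.

**The role of asymmetry.** The tight Nash bound is the same for symmetric and asymmetric demand, but the best attainable share is not. For affine demand with spectral interaction parameter at most $\mu$ and asymmetry index at most $\chi$, the best share at $T=O(N)$ is exactly $\max\{V(\mu),1/\chi\}$. It is again attained without pooling data (Theorem 4).

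**Nonnegative demand.** Like the affine model of Chen et al. (2026), Theorems 3 and 4 do not restrict the sign of demand. A second construction treats markets whose demand is nonnegative on the entire price box. For $\mu\le1/2$ it gives the exact value $V(\mu)$ when $T=N^{o(1)}$. It determines the value to within half a percentage point when $T\log N=o(N)$ (Theorem 5).

### 1.2. Further Related Work

**Price of anarchy and objective design.** The bound $4(1-\mu)/(2-\mu)^2$ is due to Farahat and Perakis (2009) for symmetric affine substitutes. Chen et al. (2026) extend it to signed, asymmetric and jointly concave demand. Their paper is the closest to ours, and we use their dominance condition, norm estimate and tangent-demand comparison.

Distorting a manager's objective is a classical idea in delegation (Fershtman and Judd 1987) and utility design (Paccagnan et al. 2020). Our Lemma 1 is in the spirit of local smoothness (Roughgarden and Schoppmann 2015). What we add is the optimal distortion for pricing, with a proof that it also matches every centralized learner when $T=O(N)$.

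**Learning with many products.** Keskin and Zeevi (2014) study regret under linear demand as the horizon grows. Li et al. (2015) show that, under favorable structure, the number of experiments needed to estimate cross-price effects can be logarithmic in $N$. Mueller et al. (2019) obtain regret bounds that depend on the rank of a low-rank demand model. Light and Wang (2026) show that correlated experiments move decentralized learners to a conjectural variations equilibrium. The shared coin in Section 5 uses this effect deliberately. These papers do not determine the best share in the regime where the optimum cannot be learned.

**Optimization with limited queries.** Our policies use online gradient ascent (Zinkevich 2003) with randomized gradient estimates (Flaxman et al. 2005). A threshold of order $N$ is familiar from two-point derivative-free optimization (Duchi et al. 2015), and our long-horizon policy is a standard application of that method. Price experiments reveal products with the demand matrix but not with its transpose. Halikias et al. (2026) and Dereziński et al. (2026) prove lower bounds for such one-sided access in numerical linear algebra. Our contribution is the exact revenue share below the threshold.

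## 2. Problem Formulation

### 2.1. The Model

Prices lie in $\mathcal P=[0,1]^N$. In period $t$ the firm posts $p_t\in\mathcal P$ and observes

$$Y_t=F(p_t)+\varepsilon_t .$$

The shocks $\varepsilon_t\sim\mathcal N(0,\sigma^2I)$ are independent, and $\sigma>0$ is fixed. Expected revenue is $R(p)=p^\top F(p)$, and $R^*=\max_{\mathcal P}R$.

Let $B(p)=(b_{ij}(p))$ be the Jacobian of $F$. Write $D(p)=\operatorname{diag}(-b_{ii}(p))$ and $C(p)=B(p)+D(p)$.

**Assumption 1 (Bounded concave demand).** Each $F_i$ is continuously differentiable and jointly concave on $\mathcal P$, with $|F_i|\le1$ and $-1\le b_{ii}<0$.

**Assumption 2 (Two-sided diagonal dominance).** For a given $\mu\in(0,1)$, all $i$ and all $p\in\mathcal P$,

$$\max\Big\{\sum_{j\ne i}|b_{ij}(p)|,\ \sum_{j\ne i}|b_{ji}(p)|\Big\}\le\mu|b_{ii}(p)|.$$

Let $\mathcal C_\mu$ be the class of demand systems satisfying both assumptions. Let $\mathcal A_\mu$ consist of its affine members $F(p)=a+Bp$.

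Write $\|u\|_D^2=u^\top Du$. By Cauchy–Schwarz, $|u^\top Cv|^2\le(\sum_{i,j}|C_{ij}|u_i^2)(\sum_{i,j}|C_{ij}|v_j^2)$. Assumption 2 therefore implies that, at every price vector,

$$|u^\top Cv|\le\mu\|u\|_D\|v\|_D\qquad\text{for all }u,v. \tag{1}$$

Condition (1) says that the spectral interaction parameter of Chen et al. (2026) is at most $\mu$.

Throughout, $\theta=\sqrt{1-\mu^2}$ and $r=\mu/(1+\theta)$. We use the identities

$$\mu r=1-\theta,\quad \frac{\mu}{r}=1+\theta,\quad \mu=\frac{2r}{1+r^2},\quad \theta=\frac{1-r^2}{1+r^2},\quad V(\mu)=\frac{2\theta}{1+\theta}=1-r^2. \tag{2}$$

### 2.2. Policies and Attainable Shares

A policy knows $N$, $T$, $\sigma$ and the class of demand systems. It may use a random seed that is independent of the market and the shocks.

**Definition 1 (Policies).** A *centralized* policy chooses $p_t$ as a function of the seed and $Y_1,\dots,Y_{t-1}$. It is *uncoupled* if each $p_{t,i}$ depends only on the seed and $Y_{1,i},\dots,Y_{t-1,i}$.

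**Definition 2 (Minimax shares).** Fix horizons $T=T(N)$ that tend to infinity with $N$. A share $\gamma\in[0,1]$ is *attainable* on a class $\mathcal F$ if there are policies, one for each $N$, such that

$$\mathbb E\sum_{t=1}^TR(p_t)\ge\gamma TR^*-o(NT)$$

uniformly over the $N$-product members of $\mathcal F$. We write $\mathrm{Cen}(\mathcal F)$ and $\mathrm{Unc}(\mathcal F)$ for the suprema of the shares attainable by centralized and by uncoupled policies.

The error term is negligible whenever optimal revenue per product stays bounded away from zero. Clearly $\mathrm{Unc}\le\mathrm{Cen}$.

## 3. A Decentralized Pricing Scheme

This section uses only Assumption 1 and condition (1). All proofs not given in the text are in the appendices.

**Definition 3 (Adjusted pricing game).** Player $i$ chooses $p_i\in[0,1]$ to maximize

$$u_i(p)=\theta\,p_iF_i(p)+(1-\theta)\int_0^{p_i}F_i(s,p_{-i})\,ds.$$

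The marginal payoff is $g_i(p)=F_i(p)+\theta p_ib_{ii}(p)$. At an interior equilibrium, every product therefore has own-price elasticity $1/\theta$ in absolute value. The following inequality holds at all prices, in or out of equilibrium.

**Lemma 1 (Revenue comparison).** *Under Assumption 1 and (1), for all $x,p\in\mathcal P$,*

$$V(\mu)R(p)\le R(x)+g(x)^\top\big(V(\mu)p-x\big).$$

**Theorem 1 (Price of anarchy of the adjusted game).** *Under Assumption 1 and (1), the adjusted game has a pure Nash equilibrium. Every pure equilibrium $x$ satisfies $R(x)\ge V(\mu)R^*$.*

The comparison point $V(\mu)p$ in Lemma 1 does not depend on $x$. A learning rule therefore needs only low regret against a fixed price, and it need not converge.

**Definition 4 (Elasticity-targeting policy).** Let $\delta=T^{-1/4}/2$ and $\eta=\delta/\big(4\sqrt{(1+\sigma^2)T}\big)$. Product $i$ starts from $x_{1,i}=1/2$. In period $t$ it does the following.

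1. Draw $\xi_{t,i}$ independently from the density $\cos^2(\pi u/2)$ on $[-1,1]$.
2. Post $p_{t,i}=x_{t,i}+\delta\xi_{t,i}$ and observe $Y_{t,i}$.
3. With $\psi(u)=\pi\tan(\pi u/2)$, compute $\hat g_{t,i}=Y_{t,i}\big(1+\theta x_{t,i}\psi(\xi_{t,i})/\delta\big)$.
4. Let $x_{t+1,i}$ be the projection of $x_{t,i}+\eta\hat g_{t,i}$ onto $[\delta,1-\delta]$.

**Theorem 2 (Dimension-free guarantee).** *Let the demand systems $F^1,\dots,F^T$ of the successive periods be fixed in advance, each satisfying Assumption 1 and (1). Let $R_t$ be their revenue functions. For all $N$ and $T$, the elasticity-targeting policy satisfies*

$$\mathbb E\sum_{t=1}^TR_t(p_t)\ge V(\mu)\max_{p\in\mathcal P}\sum_{t=1}^TR_t(p)-11\sqrt{1+\sigma^2}\,NT^{3/4}.$$

## 4. The Minimax Share and Tightness Analysis

We now state the main result.

**Theorem 3 (Exact minimax shares).** *Let $\mu\in(0,1)$, and let $\mathcal F$ be $\mathcal A_\mu$ or $\mathcal C_\mu$. For every sequence $T(N)\to\infty$,*

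$$\mathrm{Unc}(\mathcal F)=V(\mu),\qquad 
\mathrm{Cen}(\mathcal F)=\begin{cases}V(\mu)&\text{if }\liminf T/N<\infty,\\ 1&\text{if }T/N\to\infty.\end{cases}$$

The impossibility part rests on one observation. A price can matter a great deal for total revenue while changing each of many other demands by only $O(1/N)$. Such an effect takes order $N$ periods to detect. If it runs in one direction only, the product's own sales reveal nothing about it.

### 4.1. Hiding One-way Interactions

**Definition 5 (Base market).** A *base market* has $m_1$ *front* products with prices $z$, and $m_2$ *back* products with prices $y$. Their demands are, respectively,

$$a_1+B_{11}z+B_{12}y\qquad\text{and}\qquad B_{22}y .$$

Its full Jacobian $B_0$ has diagonal entries $-1$ and a negative definite symmetric part. Its optimal revenue on the unit box is $R_0^*>0$. Its optimal revenue subject to $y=0$ is $R_1^*$.

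**Definition 6 (Replica).** Fix an integer $M\ge1$ and a scale $\rho>0$, and put $n=\lfloor N/(m_1+Mm_2)\rfloor$. A *replica* has $n$ copies of the front, with prices $z_j$. It has $nM$ copies of the back, with prices $y_{j,\ell}$ for $j\le n$ and $\ell\le M$. Given $J\in\{1,\dots,M\}^n$, their demands are

$$\rho\Big(a_1+B_{11}z_j+\frac1n\sum_{k=1}^nB_{12}\,y_{k,J_k}\Big)\qquad\text{and}\qquad\rho B_{22}y_{j,\ell}.$$

Each leftover product $i$ has demand $-\rho p_i$.

In each group of $M$ back copies, only the copy selected by $J$ affects the front.

**Lemma 2 (Hiding lemma).** *Fix a base market. Suppose that there is $\rho_0>0$ such that $\mathcal F$ contains all of its replicas with $\rho\le\rho_0$. Then $\mathrm{Unc}(\mathcal F)\le R_1^*/R_0^*$. If $\liminf T/N<\infty$, then also $\mathrm{Cen}(\mathcal F)\le R_1^*/R_0^*$.*

### 4.2. The Extremal Market

**Lemma 3 (Directed path).** *Consider products $k=-L,\dots,L$, where $L\ge1$, with*

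$$F_k(p)=2\theta\,\mathbb 1\{k=0\}-p_k+\mu p_{k-1},\qquad p_{-L-1}:=0.$$

*Let the products $k\ge0$ form the front. This market satisfies Assumption 2, and*

$$R_1^*\le\theta V(\mu),\qquad R_0^*\ge\theta-(1-\theta)r^{2L}.$$

As $L\to\infty$, the ratio of these bounds tends to $V(\mu)$, which matches Theorem 2. The remaining case of Theorem 3 follows from the next proposition.

**Proposition 1 (Long horizons).** *If $T\ge\max\{N,2\}$, some centralized policy earns at least $TR^*-KNT(N/T)^{1/4}$ in expectation on every market in $\mathcal C_\mu$. Here $K$ depends only on $\sigma$.*

**Remark 1 (What the planner may know).** Only $J$ is hidden in the proof. The impossibility result thus holds even if the planner knows all intercepts, all own-price effects, and every cross-price effect to within $O(1/N)$. All cross-price effects in the construction are nonnegative. When $T=o(N)$, any fixed $\rho\le\rho_0$ works.

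## 5. An Exact Characterization under Bounded Asymmetry

For affine demand, let $H=-(B+B^\top)/2$, which is positive definite under (1). We measure asymmetry by the index $\|H^{-1/2}BH^{-1/2}\|_2^2$ that Perakis (2007) uses for congestion networks. It equals $1$ exactly when $B$ is symmetric. It is at most $\chi$ exactly when

$$|u^\top Bv|\le\sqrt\chi\,\|u\|_H\|v\|_H\qquad\text{for all }u,v. \tag{3}$$

Let $\mathcal S_{\mu,\chi}$ be the class of affine systems that satisfy Assumption 1, (1) and (3).

**Theorem 4 (Interaction strength and asymmetry).** *Let $\mu\in(0,1)$ and $\chi\ge1$. For every sequence $T(N)\to\infty$,*

$$\mathrm{Unc}(\mathcal S_{\mu,\chi})=\max\{V(\mu),\,1/\chi\}.$$

*If $\liminf T/N<\infty$, then $\mathrm{Cen}(\mathcal S_{\mu,\chi})$ has the same value.*

To attain $1/\chi$, all products raise or lower their prices by the same percentage according to a shared coin. Each product still observes only its own sales. When $T=O(N)$, no policy guarantees more than the better of this rule and elasticity targeting.

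## 6. Extension to Nonnegative Demand

In Lemma 3, the back products have negative demand at the benchmark prices. Reversing the signs of their prices and demands turns them into complements sold at a loss. One may still ask whether the barrier remains when all prices and demands are nonnegative.

Let $\mathcal A_\mu^+$ and $\mathcal C_\mu^+$ be the subclasses in which $F\ge0$ on all of $\mathcal P$. Chen et al. (2026) impose this condition in their nonlinear model.

**Theorem 5 (Nonnegative demand).** *Let $0<\mu\le1/2$, and let $\mathcal F$ be $\mathcal A_\mu^+$ or $\mathcal C_\mu^+$. If $T\to\infty$ and $T^L\log N=o(N)$ for an integer $L\ge1$, then*

$$V(\mu)\le\mathrm{Unc}(\mathcal F)\le\mathrm{Cen}(\mathcal F)\le\frac{V(\mu)}{1-r^{2L+2}}.$$

*In particular, both shares equal $V(\mu)$ when $T\to\infty$ and $T=N^{o(1)}$.*

At $\mu=1/2$ the lower bound is $0.9282$. The upper bound is $0.9330$ for $L=1$ and $0.9285$ for $L=2$.

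The construction gives every product the same intercept and a hidden string of $L$ signs. One product affects another when their strings overlap after a shift, as in a de Bruijn graph. Information about position $k$ of the strings accumulates slowly unless the planner already has information about later positions. Over the given horizon, the planner cannot improve on a uniform price.

Some restriction on $\mu$ is necessary. Concavity and nonnegativity give $F_i(\tfrac12\mathbf 1)\ge\frac12F_i(p)$ for all $p\in\mathcal P$. The uniform price $1/2$ therefore earns at least $R^*/4$, whereas $V(\mu)\to0$ as $\mu\to1$.

## 7. Concluding Remarks

For bounded concave demand under diagonal dominance, the number $V(\mu)$ answers two questions. It is the best share that can be guaranteed without sharing data, at any horizon. It is also the best share that can be guaranteed with all data pooled, when $T=O(N)$. In that regime, a case for centralization must rest on knowledge beyond diagonal dominance, such as sparsity or low rank. Particular markets may, of course, gain from centralization.

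We have not determined the exact share for nonnegative demand when $\mu>1/2$ or when the horizon is polynomial in $N$. The analogue of Theorem 4 with Assumption 2 in place of (1) also remains open.

## References

- Chen, B., Jiang, J., Jasin, S. (2026). Decentralized multi-product pricing: Diagonal dominance, Nash equilibrium, and price of anarchy. arXiv:2601.18117.
- Dereziński, M., Epperly, E. N., Meyer, R. A. (2026). The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.
- Duchi, J., Jordan, M., Wainwright, M., Wibisono, A. (2015). Optimal rates for zero-order convex optimization: The power of two function evaluations. *IEEE Trans. Inform. Theory* 61.
- Farahat, A., Perakis, G. (2009). Profit loss in differentiated oligopolies. *Oper. Res. Lett.* 37.
- Fershtman, C., Judd, K. (1987). Equilibrium incentives in oligopoly. *Amer. Econom. Rev.* 77.
- Flaxman, A., Kalai, A., McMahan, H. B. (2005). Online convex optimization in the bandit setting. *SODA*.
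- Halikias, D., Hochstenbach, M. E., Townsend, A. (2026). Transpose-free linear algebra. arXiv:2606.01335.
- Keskin, N. B., Zeevi, A. (2014). Dynamic pricing with an unknown demand model. *Oper. Res.* 62.
- Li, J. Q., Rusmevichientong, P., Simester, D., Tsitsiklis, J. N., Zoumpoulis, S. I. (2015). The value of field experiments. *Management Sci.* 61.
- Light, B., Wang, W. (2026). Conjectural variations in competitive dynamic pricing. arXiv:2602.12888.
- Mueller, J., Syrgkanis, V., Taddy, M. (2019). Low-rank bandit methods for high-dimensional dynamic pricing. *NeurIPS*.
- Paccagnan, D., Chandan, R., Marden, J. (2020). Utility design for distributed resource allocation, Part I. *IEEE Trans. Automat. Control* 65.
- Perakis, G. (2007). The "price of anarchy" under nonlinear and asymmetric costs. *Math. Oper. Res.* 32.
- Rosen, J. B. (1965). Existence and uniqueness of equilibrium points for concave $N$-person games. *Econometrica* 33.
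- Roughgarden, T., Schoppmann, F. (2015). Local smoothness and the price of anarchy in splittable congestion games. *J. Econom. Theory* 156.
- Russo, D., Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. *AISTATS*.
- Simchowitz, M., El Alaoui, A., Recht, B. (2018). Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*.
- Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.

## Appendix A. Missing Proofs in Section 3

We write $V=V(\mu)$, and $p^*$ denotes a maximizer of $R$. In all appendices, $K$ is a constant that may change between occurrences and does not depend on $N$, $T$ or the policy.

### A.1. Proof of Lemma 1

Evaluate $B$, $C$, $D$ and $g$ at $x$, and put $\Delta=p-x$. Since each $F_i$ is concave and $p\ge0$,

$$R(p)\le p^\top F(x)+p^\top B\Delta. \tag{4}$$

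By (1), the arithmetic–geometric mean inequality and $\mu^2=(1-\theta)(1+\theta)$,

$$p^\top B\Delta\le-p^\top D\Delta+\frac{1-\theta}2\|p\|_D^2+\frac{1+\theta}2\|\Delta\|_D^2=\frac{1+\theta}2\|x\|_D^2-\theta\,p^\top Dx.$$

Since $g=F(x)-\theta Dx$, we obtain $R(p)\le g^\top p+\frac{1+\theta}2\|x\|_D^2$. Multiply by $V=2\theta/(1+\theta)$ and substitute $\theta\|x\|_D^2=R(x)-g^\top x$. ∎

### A.2. Proof of Theorem 1

Both $F_i$ and $p_ib_{ii}$ are nonincreasing in $p_i$, the latter because $b_{ii}$ is negative and nonincreasing in $p_i$. Hence $u_i$ is concave in $p_i$. A game with compact convex action sets and continuous payoffs that are concave in the player's own action has a pure equilibrium (Rosen 1965).

At an equilibrium $x$, the first-order conditions give $g(x)^\top(q-x)\le0$ for all $q\in\mathcal P$. Take $q=Vp^*$ and apply Lemma 1. ∎

### A.3. Proof of Theorem 2

We use two standard facts. First, let $x_{t+1}$ be the projection of $x_t+\eta\hat g_t$ onto a closed subinterval of $[0,1]$ that contains $x_1$ and $q$. Then

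$$(x_{t+1}-q)^2\le(x_t-q)^2-2\eta\hat g_t(q-x_t)+\eta^2\hat g_t^2.$$

If $\mathbb E\hat g_t^2\le\Gamma^2$ and $\eta=1/(\Gamma\sqrt T)$, summation gives

$$\mathbb E\sum_{t=1}^T\hat g_t(q-x_t)\le\Gamma\sqrt T. \tag{5}$$

Second, the density $f(u)=\cos^2(\pi u/2)$ vanishes at $\pm1$, and $\psi=-f'/f$. For $\xi\sim f$ and any continuously differentiable $\phi$, direct calculation and integration by parts give

$$\mathbb E\psi(\xi)=0,\qquad\mathbb E\psi(\xi)^2=\pi^2,\qquad\mathbb E[\phi(\xi)\psi(\xi)]=\mathbb E\phi'(\xi). \tag{6}$$

By (6), given the past, $\hat g_{t,i}$ has the same mean as

$$G_{t,i}:=F_i^t(p_t)+\theta x_{t,i}b^t_{ii}(p_t).$$

Also $\mathbb E\hat g_{t,i}^2\le(1+\sigma^2)(1+\pi^2/\delta^2)\le\Gamma^2$, where $\Gamma=4\sqrt{1+\sigma^2}/\delta$.

Fix $p\in\mathcal P$, and let $q_i$ be the projection of $Vp_i$ onto $[\delta,1-\delta]$. We have $|g_i^t(p_t)|\le2$. Each of $|q_i-Vp_i|$, $|p_{t,i}-x_{t,i}|$ and $|g_i^t(p_t)-G_{t,i}|$ is at most $\delta$. Lemma 1 at the point $p_t$ therefore gives

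$$VR_t(p)-R_t(p_t)\le\sum_iG_{t,i}(q_i-x_{t,i})+5N\delta.$$

Take expectations, sum over $t$, and apply (5) to each product. The total is at most

$$N\Gamma\sqrt T+5NT\delta=\big(8\sqrt{1+\sigma^2}+\tfrac52\big)NT^{3/4}\le11\sqrt{1+\sigma^2}\,NT^{3/4}.\qquad∎$$

## Appendix B. Missing Proofs in Section 4

### B.1. Proof of Lemma 2

Here $K$ depends only on the base market and $\sigma$. Post the base market's optimal prices on all front copies and all selected back copies, and post zero elsewhere. This shows that $R^*\ge\rho nR_0^*$ for every $J$.

Choose $\lambda>0$ with $y^\top B_{22}y\le-\lambda\|y\|^2$ for all $y$, and let $\beta=\sqrt{m_1}\|B_{12}\|_2$. Every feasible price vector satisfies

$$\frac{R(p)}\rho\le nR_1^*+\beta\sum_j\|y_{j,J_j}\|-\lambda\sum_{j,\ell}\|y_{j,\ell}\|^2. \tag{7}$$

Fix a policy and draw $J$ uniformly. We compare neighboring values of $J$, as in Assouad's method.

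Suppose that $J$ and $J'$ differ in one coordinate. At any price vector, their mean demands differ only on the $n$ front copies, by a vector of norm at most $K\rho/n$ on each. The squared distance between the mean demand vectors is thus at most $K\rho^2/n$.

By the chain rule, the Kullback–Leibler divergence between the two laws of the seed and the full history is at most $KT\rho^2/n$. By Pinsker's inequality, their total variation distance is at most $K\rho\sqrt{T/n}$.

Fix a period $t$. Resetting $J_j$ to $\ell$ therefore changes the expectation of the bounded variable $\|y_{j,\ell}\|$ by at most $K\rho\sqrt{T/n}$. Averaging over $J$ and $\ell$ gives

$$\mathbb E\|y_{j,J_j}\|\le\frac1M\sum_{\ell=1}^M\mathbb E\|y_{j,\ell}\|+K\rho\sqrt{T/n}. \tag{8}$$

Insert (8) into (7) and use $\beta u/M-\lambda u^2\le\beta^2/(4\lambda M^2)$. We obtain

$$\mathbb ER(p_t)\le\rho n\Big(R_1^*+\frac{\beta^2}{4\lambda M}+K\rho\sqrt{T/n}\Big). \tag{9}$$

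Back demands depend only on back prices. For an uncoupled policy, induction on $t$ shows that back prices are functions of the seed and the back shocks. They are then independent of $J$, so (8) and (9) hold without their last terms.

Let $\gamma>R_1^*/R_0^*$, and put $c=(\gamma R_0^*-R_1^*)/3$. First choose $M$ with $\beta^2/(4\lambda M)\le c$. In the uncoupled case, take $\rho=\rho_0$. In the centralized case, pass to a subsequence on which $T/N$, and hence $T/n$, is bounded. Then fix $\rho\le\rho_0$ so that $K\rho\sqrt{T/n}\le c$ along it.

In both cases (9) shows that some $J$ satisfies

$$\gamma TR^*-\mathbb E\sum_tR(p_t)\ge c\rho nT.$$

The right side is of order $NT$, so $\gamma$ is not attainable. ∎

### B.2. Proof of Lemma 3

Each row and column has at most one nonzero off-diagonal entry, and it equals $\mu$. This gives Assumption 2.

With the back prices at zero, (2) shows that revenue equals

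$$2\theta z_0-\frac1{1+r^2}\Big[z_0^2+\sum_{k=1}^L(z_k-rz_{k-1})^2+r^2z_L^2\Big].$$

Dropping the last two terms in the bracket and maximizing over $z_0$ gives $R_1^*\le\theta^2(1+r^2)=\theta V$.

Now take $p_k=r^{|k|}$. By (2), $F_k=\theta r^k$ for $k\ge0$, $F_k=-\theta r^{|k|}$ for $-L<k<0$, and $F_{-L}=-r^L$. The revenues of products $k$ and $-k$ cancel for $0<k<L$. The remaining revenue is $\theta+\theta r^{2L}-r^{2L}$. ∎

### B.3. Proof of Proposition 1

We have $\nabla R(p)=F(p)+B(p)^\top p$, so $|\partial_iR|\le3$. By (1), $\Delta^\top B\Delta\le0$ for every $\Delta$. Inequality (4) then yields

$$R^*\le R(y)+\nabla R(y)^\top(p^*-y)\qquad\text{for all }y\in\mathcal P. \tag{10}$$

Let $\delta=(N/T)^{1/4}/2$, and group the periods into pairs. Given a current point $x\in[\delta,1-\delta]^N$, post $y=x+\delta\xi$ and then $y'=x+\delta\xi'$. All $2N$ perturbations are independent with density $f$. Let $\hat R$ and $\hat R'$ be the realized total revenues, and put

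$$\hat g_i=(\hat R-\hat R')\psi(\xi_i)/\delta.$$

By (6), given the past, $\hat g_i$ has the same mean as $\partial_iR(y)$.

Changing one perturbation changes $R(y)-R(y')$ by at most $6\delta$. Given the past and $\xi_i$, this difference therefore has mean at most $6\delta$ in absolute value. Its conditional variance is at most $KN$, by the Efron–Stein inequality. The shocks add at most $2N\sigma^2$ to the second moment. Hence $\mathbb E\hat g_i^2\le KN/\delta^2$.

Update each $x_i$ as in (5), and let $q$ be the projection of $p^*$ onto $[\delta,1-\delta]^N$. By (10),

$$R^*-R(y)\le\nabla R(y)^\top(q-x)+6N\delta.$$

The vectors $y$ and $y'$ have the same conditional law, and a leftover period costs at most $2N$. By (5), the total expected loss is at most $KN(\sqrt{NT}/\delta+\delta T)\le KNT(N/T)^{1/4}$. ∎

### B.4. Proof of Theorem 3

Theorem 2 gives $\mathrm{Cen}\ge\mathrm{Unc}\ge V$. Proposition 1 gives $\mathrm{Cen}=1$ when $T/N\to\infty$.

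For large $L$, the path of Lemma 3 is a base market. Indeed, $R_0^*>0$, and (1) makes the symmetric part of its Jacobian negative definite.

In a replica, each entry of $B_{12}$ is split into $n$ equal parts along the relevant row. The same is true along the column of each selected back product. The absolute off-diagonal row and column sums are therefore at most $\rho\mu$, while the diagonal entries are $-\rho$. Also $|F_i|\le3\rho$.

All replicas with $\rho\le1/3$ thus belong to $\mathcal A_\mu$. In the remaining cases, Lemmas 2 and 3 bound the share by $\theta V/\big(\theta-(1-\theta)r^{2L}\big)$. Let $L\to\infty$. ∎

## Appendix C. Missing Proofs in Section 5

### C.1. Proof of Theorem 4

**Attainability.** Theorem 2 attains $V$. To attain $\gamma=1/\chi$, define $\tilde g(x)=F(x)+Bx$. Expanding and using (3),

$$R(x)+\tilde g(x)^\top(\gamma p-x)-\gamma R(p)=\|x\|_H^2+2\gamma\,p^\top Bx+\gamma\|p\|_H^2\ge\big(\|x\|_H-\sqrt\gamma\|p\|_H\big)^2\ge0. \tag{11}$$

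Let $\delta=T^{-1/4}/2$, and maintain $x_t\in[0,1-\delta]^N$. Draw a shared fair sign $\xi_t$ and post $p_t=(1+\delta\xi_t)x_t$. Update each coordinate as in (5), with $\hat g_{t,i}=(1+\xi_t/\delta)Y_{t,i}$. This policy is uncoupled.

Given the past, $\hat g_{t,i}$ has mean $\tilde g_i(x_t)$ and second moment at most $K/\delta^2$. Since $Bx=F(x)-F(0)$, we have $|\tilde g_i|\le3$ and

$$\mathbb E[R(p_t)\mid x_t]=R(x_t)+\delta^2x_t^\top Bx_t\ge R(x_t)-2N\delta^2.$$

Apply (11) with $p=p^*$. Then apply (5) with the projection of $\gamma p^*$ onto $[0,1-\delta]^N$ as the comparison point. The expected shortfall from $\gamma TR^*$ is at most $KN(\sqrt T/\delta+\delta T)=o(NT)$.

**Impossibility.** Choose $s\in[0,r]$ with $1-s^2=\max\{V,1/\chi\}$. Take a base market with two front and two back products:

$$B_{11}=B_{22}=\begin{pmatrix}-1&\mu r\\ \mu r&-1\end{pmatrix},\qquad B_{12}=\theta s\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad a_1=2\theta(1-s^2)\mathbf 1.$$

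In the orthonormal basis of sums and differences within the two pairs, $B_0$ is the direct sum of $-(1+\mu r)I_2$ and

$$\begin{pmatrix}-\theta&2\theta s\\0&-\theta\end{pmatrix}.$$

Adding the identity to the last block gives a matrix of norm

$$\theta s+\sqrt{\theta^2s^2+\mu^2r^2}\le\theta r+r=\mu.$$

For the other block the corresponding norm is $\mu r$. Thus (1) holds.

A $2\times2$ matrix whose skew part has off-diagonal entries $\pm k$ has asymmetry index $1+k^2/\det H$. Here $k=\theta s$ and $\det H=\theta^2(1-s^2)$. The index is $1/(1-s^2)\le\chi$, so (3) holds.

The prices $z=\mathbf 1$ and $y=s\mathbf 1$ give $R_0^*\ge2\theta(1-s^2)$. Unconstrained maximization over the front gives $R_1^*\le2\theta(1-s^2)^2$. Hence $R_1^*/R_0^*\le1-s^2$.

Apart from the leftover products, a replica has Jacobian

$$\rho\begin{pmatrix}I_n\otimes B_{11}&uv^\top\otimes B_{12}\\0&I_{nM}\otimes B_{22}\end{pmatrix}$$

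for unit vectors $u$ and $v$. Extend $u$ and $v$ to orthonormal bases. The full Jacobian is then orthogonally similar to $\rho$ times a direct sum of $B_0$ and copies of $B_{11}$, $B_{22}$ and $(-1)$.

Since $D=\rho I$, conditions (1) and (3) are preserved by this change of basis, with $C=B+\rho I$. They also pass to principal submatrices and direct sums. For small $\rho$, all replicas therefore lie in $\mathcal S_{\mu,\chi}$, and Lemma 2 applies. ∎

## Appendix D. Missing Proofs in Section 6

### D.1. Proof of Theorem 5

The lower bound is Theorem 2. For the upper bound, call the parameter of the class $\bar\mu\le1/2$. We build markets from a parameter $\mu<\bar\mu$, with $\theta$ and $r$ computed from $\mu$. At the end we let $\mu\uparrow\bar\mu$. Constants may depend on $\mu$, $L$ and $\sigma$.

**Step 1: The market.** Give product $i$ a label $h(i)\in\{\pm1\}^L$. All $NL$ signs are independent, with probabilities $\omega(\pm1)=(1\pm r)/2$, so each has mean $r$. Let $\alpha=2\theta(1-r)$, and define

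$$\kappa(h',h)=h_1\prod_{k=1}^{L-1}\frac{\mathbb 1\{h'_k=h_{k+1}\}}{\omega(h'_k)},\qquad 3F_i(p)=\alpha-p_i+\frac\mu N\sum_{j=1}^N\kappa\big(h(i),h(j)\big)p_j .$$

The mean of $|\kappa|$ over either argument is $1$. The mean of the negative part of $\kappa$ over its second argument is $(1-r)/2$.

Let $\mathcal G$ be the event that each of the $2^L$ label frequencies is within $N^{-1/4}$ of its probability. By Chebyshev's inequality, $\Pr(\mathcal G)\to1$.

On $\mathcal G$, the Jacobian of $3F$ has diagonal entries $-1+o(1)$. Its absolute off-diagonal row and column sums are $\mu+o(1)$. Moreover, throughout $\mathcal P$,

$$(1-r)(2\theta-\mu/2)-1-o(1)\le3F_i\le2+\mu+o(1).$$

The product $(1-r)(2\theta-\mu/2)$ decreases in $\mu$ on $(0,1/2]$ and exceeds $1.08$ at $\mu=1/2$. For large $N$, we therefore have $F\in\mathcal A^+_{\bar\mu}$ on $\mathcal G$.

**Step 2: The benchmark.** Let $w_k=h_1\cdots h_k$, with $w_0=1$. Put

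$$\Phi=\sum_{k=0}^Lr^kw_k,\qquad \Sigma=\mathbb E\Phi=\sum_{k=0}^Lr^{2k}.$$

The prices $p_i=(1-r)\Phi(h(i))$ lie in $[1-2r,1]\subset[0,1]$.

Weight a pair of independent labels $(h,h')$ by $|\kappa(h',h)|$. The result is the law of $\big((h_1,\dots,h_L),(h_2,\dots,h_{L+1})\big)$ for independent signs $h_1,\dots,h_{L+1}$ of mean $r$. Let

$$\Psi=h_1\Phi(h_2,\dots,h_{L+1})=\sum_{k=0}^Lr^kw_{k+1}.$$

On $\mathcal G$ we then have

$$3R(p)/N=(1-r)^2\big(2\theta\Sigma-\mathbb E\Phi^2+\mu\,\mathbb E[\Phi\Psi]\big)+o(1).$$

Now $\mathbb E\Psi^2=\mathbb E\Phi^2$ and $\Phi-r\Psi=1-r^{L+1}w_{L+1}$. By (2),

$$\mathbb E\Phi^2-\mu\,\mathbb E[\Phi\Psi]=\frac{\mathbb E(\Phi-r\Psi)^2}{1+r^2}=\frac{1-r^{2L+2}}{1+r^2}=\theta\Sigma.$$

Consequently, on $\mathcal G$,

$$3R^*/N\ge(1-r)^2\theta\Sigma-o(1). \tag{12}$$

**Step 3: Prices cannot correlate with unknown signs.** We bound adaptive correlations by mutual information, following Russo and Zou (2016). Simchowitz et al. (2018) use a related information recursion for matrix–vector queries.

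Conditioning on the seed, we may assume that the policy is deterministic. Until the end of Step 5 we do not condition on $\mathcal G$.

Write $h_{<k}$ for the signs of all products in positions before $k$, and $h_{\ge k}$ for the remaining signs. Let $Y=(Y_1,\dots,Y_T)$. Define the conditional mutual informations

$$\mathcal I_k=I(h_{\ge k};Y\mid h_{<k})\quad(1\le k\le L),\qquad\mathcal I_{L+1}=0.$$

Let $v_j=\phi(h(j))$, where $\phi$ is a fixed function of a label and has conditional mean zero given the first $k-1$ signs. We claim that, for every $t$,

$$\mathbb E(v^\top p_t)^2\le KN(1+\mathcal I_k). \tag{13}$$

Let $P$ be the joint law of the labels and $Y$. Let $Q$ have the same law of $h_{<k}$ and the same conditional marginals, but make $h_{\ge k}$ and $Y$ independent given $h_{<k}$. Then $\mathrm{KL}(P\|Q)=\mathcal I_k$.

Under $Q$, given $(h_{<k},Y)$, the variable $v^\top p_t$ is a sum of $N$ independent, bounded, centered terms. By Hoeffding's inequality, $Z=(v^\top p_t)^2/(KN)$ satisfies $\mathbb E_Qe^Z\le2$ for a suitable $K$. The Donsker–Varadhan inequality $\mathbb E_PZ\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^Z$ now gives (13).

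**Step 4: The information recursion.** Let $\zeta(b)=(b-r)/\sqrt{1-r^2}$. For signs $b$ and $b'$, we have $\mathbb 1\{b=b'\}/\omega(b)=1+\zeta(b)\zeta(b')$. Expanding the product in $\kappa$ gives

$$3F(p)=\alpha\mathbf 1-p+\frac\mu N\sum_{S\subseteq\{1,\dots,L-1\}}u_S\,(v_S^\top p), \tag{14}$$

where

$$u_S(i)=\prod_{l\in S}\zeta(h_l(i)),\qquad v_S(j)=h_1(j)\prod_{l\in S}\zeta(h_{l+1}(j)).$$

All these entries are bounded by $K$.

Fix $k\le L$ and $t$. Given $h_{<k}$ and $Y_1,\dots,Y_{t-1}$, the price $p_t$ is known. The observation $Y_t$ is then a known vector plus $m+m'+\varepsilon_t$. Here $m$ collects the terms of $F(p_t)$ in (14) with $S\subseteq\{1,\dots,k-1\}$, and $m'$ collects the other terms of the sum.

The vector $m$ lies in a subspace of dimension at most $2^L$ that is determined by $h_{<k}$. Let $\Pi$ be the orthogonal projection onto this subspace. We also have $\|m+m'\|^2\le KN$.

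Each set $S$ in $m'$ has $\max S\ge k$. Its vector $v_S$ contains the centered factor $\zeta(h_{\max S+1})$, so it has conditional mean zero given $h_{<k+1}$. By (13) and $\|u_S\|^2\le KN$,

$$\mathbb E\|m'\|^2\le K(1+\mathcal I_{k+1}).$$

For $k=L$ this holds because $m'=0$.

The conditional mutual information between $h_{\ge k}$ and $Y_t$ is at most the expected divergence of $\mathcal N(m+m',\sigma^2I)$ from any law determined by the conditioning variables. Choose the law $\mathcal N\big(0,\sigma^2(I+N\Pi)\big)$. The divergence is then at most

$$2^{L-1}\log(1+N)+\frac1{2\sigma^2}\Big(\frac{\|m+m'\|^2}{1+N}+\|m'\|^2\Big).$$

Summing over $t$ by the chain rule gives

$$\mathcal I_k\le KT(\log N+\mathcal I_{k+1}).$$

Iterating from $k=L$ down to $k=1$ yields $\mathcal I_1\le KT^L\log N=o(N)$.

**Step 5: The policy's revenue.** The vectors $v_\emptyset-r\mathbf 1$ and $v_S$ for $S\ne\emptyset$ have centered entries. By (13) with $k=1$, their inner products with $p_t$ have expected absolute value $o(N)$, uniformly in $t$ and in the policy.

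Let $\bar p_t$ be the average price in period $t$. We use (14) together with $|u_S^\top p_t|\le KN$, $\|p_t\|^2\ge N\bar p_t^2$ and $1-\mu r=\theta$. This gives

$$3\,\mathbb ER(p_t)/N\le\mathbb E\big[\alpha\bar p_t-\theta\bar p_t^2\big]+o(1)\le(1-r)^2\theta+o(1). \tag{15}$$

We have $|R|\le KN$ for all labels, and $\Pr(\mathcal G)\to1$. The final bound in (15) therefore also holds conditionally on $\mathcal G$.

Compare (12) with (15). For any $\gamma>1/\Sigma$, every policy falls short of $\gamma TR^*$ by order $NT$ on some market in $\mathcal A^+_{\bar\mu}$. Hence

$$\mathrm{Cen}(\mathcal F)\le\frac1\Sigma=\frac{1-r^2}{1-r^{2L+2}}.$$

Letting $\mu\uparrow\bar\mu$ proves the upper bound. If $T=N^{o(1)}$, the hypothesis holds for every $L$, and letting $L\to\infty$ gives $V(\bar\mu)$. ∎
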